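# On spanning tree segmentation in a prescribed graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the minimum spanning tree segmentation problem, each of $n$ customers assigns nonnegative costs to the $m$ edges of a connected multigraph $G$. One has to choose $k$ spanning trees that minimize the total cost when every customer uses the cheapest of them. Alon and Sudakov proved that, unless P=NP, no finite approximation ratio is achievable in polynomial time, even when $k=2$ and $G$ is a path with tripled edges.

Here we ask on which graphs the problem can be approximated, for fixed $k$. For $k=2$ we show that tripled edges are the only obstruction. Let $\nu$ be the largest number of edges in a tree whose tripling is a minor of $G$. There is a randomized $O(\sqrt{\log nm})$-approximation that runs in time $m^{O(\nu)}$ times a polynomial, whereas any finite approximation on $G$ decides the satisfiability of formulas with $\Omega(\nu)$ clauses. For $k\ge3$ we prove analogous bounds, with ratio $1+\epsilon$, in terms of the number of spanning trees of a simple contraction of $G$. This yields a complete classification of the minor-closed classes. For $k=2$, each of them is polynomial, or equivalent to weighted odd cycle transversal, or NP-hard to approximate within any factor.

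We also show that exact segmentation with $k\geq 2$ and integer linear costs, over *any* set $\mathcal F$ of $0/1$ vectors, encodes formulas with $\Omega(\log|\mathcal F|)$ clauses. The encodings use polynomial advice that depends only on $G$ or $\mathcal F$.

## 1 Introduction

Segmentation problems were introduced by Kleinberg, Papadimitriou and Raghavan [6] to model a firm that may offer $k$ solutions of an optimization problem, and lets each customer take the one he prefers. We are mainly concerned with the following example.

THE MINIMUM SPANNING TREE SEGMENTATION PROBLEM: The input is a connected multigraph $G=(V,E)$ with $m\ge2$ edges, and nonnegative integer cost functions $f_1,\dots,f_n$ on $E$. The task is to choose spanning trees $T_1,\dots,T_k$ minimizing
$$\sum_{i=1}^n\ \min_{1\le j\le k}\ \sum_{e\in T_j}f_i(e).$$

Alon and Sudakov [2] showed that for $k=2$ it is NP-hard to decide whether the optimum is zero, already on a path with tripled edges. They noted that the same holds for other graphs, such as cubes, that contain a suitable spanning subdivision of a path with many tripled edges. Hardness is also known for other particular domains: see [6], Feige [4], and the work of Buchheim and Pruente [3] on the same model under the name $K$-adaptability.

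These results do not say whether the example of [2] is the only reason for inapproximability, or what can be done on graphs that avoid it. We know of no earlier work on this question. It is in the spirit of Marx's lower bound [7] for constraint satisfaction on arbitrary classes of constraint graphs.

Here we answer it by upper and lower bounds that apply to every graph. Throughout, $k\ge2$ is fixed, constants may depend on $k$, logarithms are in base 2, and $O^*$ hides a polynomial in the input length.

Our lower bounds are reductions. We say that the problem *encodes $p(G)$ clauses* if there is a polynomial time algorithm of the following kind. It receives $G$, a string of $m^{O(1)}$ bits depending only on $G$, and a 3-CNF formula with at most $p(G)$ clauses. It outputs an instance on $G$ and a number, and the optimum equals that number if and only if the formula is satisfiable. If the number is always 0, we say that the encoding is *at zero*. In that case an approximation within any finite factor decides the formula.

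Three parameters determine the answer.

* $\tau(G)$ is the number of spanning trees of $G$.
* Call two edges that are not bridges equivalent if they lie on the same cycles. The equivalence classes are the *series classes*. We write $\tau^*(G)$ for the number of spanning trees after each series class with more than two edges is contracted down to two.
* $\nu_3(G)$ is the largest number of edges in a tree whose tripling is a minor of $G$.

We prove the following bounds.

| Task | Time | Clauses encoded | Theorem |
|---|---|---|---|
| $k=2$, ratio $O(\sqrt{\log nm})$, randomized | $O^*(m^{O(\nu_3)})$ | $\Omega(\nu_3)$, at zero | 3.3 |
| $k\ge3$, ratio $1+\epsilon$ | $O^*((\tau^*)^{O(k\log(k/\epsilon))})$ | $\Omega(\log\tau^*)$, at zero | 4.1 |
| $k\ge2$, exact | $O^*(\tau^k)$, by enumeration | $(\log\tau-k)/6$ | 5.1 |

The last reduction uses nothing about spanning trees, and works for every family of feasible solutions.

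For minor-closed classes these bounds give a complete classification in terms of polynomial time and NP-hardness (Theorem 6.1). For arbitrary classes they give classifications under circuit lower bounds for satisfiability (Theorem 6.2). For example, if 3-SAT requires exponential circuits at all large sizes, then for $k\ge3$ every class of graphs admits either a polynomial time approximation scheme or no finite ratio in polynomial time.

The first two rows rest on two facts about minors. Every connected simple graph of minimum degree at least three has $\nu_3\ge|V|/146$. Also, every connected graph has a minor that is a tree with multiple edges and has at least $(\tau^*)^{1/745}$ spanning trees. The closest result we know is due to Yolov [12], who bounds the number of minimal transversals of a clutter in terms of its matching minors. His exponent grows exponentially with the rank of the clutter, which here would be the largest size of a minimal cut.

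Section 2 contains the graph theory and the encodings at zero. Sections 3, 4 and 5 treat the three rows of the table. The classifications are derived in Section 6, and Section 7 lists some remaining questions.

## 2 Fat trees

In this section we find the minors that make the problem hard. Minors are always connected, loops are deleted when they arise, and two parallel edges form a cycle.

A *fat tree* is obtained from a tree by replacing each edge with a *bundle* of at least two parallel edges. For $q=2,3$, let $\nu_q(G)$ be the largest number of bundles in a fat tree minor of $G$ whose bundles all have size at least $q$. Let $\pi(G)$ be the largest product of the bundle sizes in a fat tree minor. Thus $\nu_3\le\nu_2\le\log\pi$.

To exhibit a fat tree minor it suffices to find a forest of bundles in some minor of $G$. Indeed, we can extend the forest to a spanning tree, contract the added edges and delete the others. It follows, by working in each block separately, that
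$$\sum_B\nu_3(B)\le\nu_3(G),\tag{1}$$
where $B$ ranges over the blocks of any subgraph of $G$. If a vertex $v$ has degree at least three within a block $B$, then contracting $B-v$ shows that $\nu_3(B)\ge1$.

### 2.1 Graphs of minimum degree three

**Lemma 2.1** *Let $X$ be a set of vertices of a connected graph $G$. Suppose that $P_1,\dots,P_p$ are disjoint connected sets of vertices outside $X$, each joined to $X$ by at least three edges. Then $p\le\nu_3(G)+|X|$.*

**Proof.** Contract each $P_i$ to a vertex. Start with the vertices of $X$ as singleton clusters, and consider the $P_i$ in turn. If the edges from $P_i$ to $X$ reach two or more clusters, merge $P_i$ and these clusters into one. Otherwise set $P_i$ aside.

There are at most $|X|$ merges, and the clusters stay connected. After the final clusters are contracted, each vertex that was set aside is joined to one of them by at least three edges. These bundles form a forest of stars. □

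The second step of the next proof adapts an idea of Speckenmeyer [10], who studied maximal nonseparating independent sets in cubic graphs.

**Lemma 2.2** *In a connected multigraph $G$ of minimum degree at least three, at most $146\nu_3(G)$ vertices have three or more distinct neighbors.*

**Proof.** Put $\nu=\nu_3(G)$.

*Step 1: a cover by few paths.* In a depth-first search tree, the childless vertices are pairwise nonadjacent and the other vertices form a connected set. Contracting that set shows that there are at most $\nu$ childless vertices. Hence $V$ is covered by at most $\nu$ disjoint paths.

*Step 2: a small set $X$ such that every block of $G-X$ is a cycle, an edge or a vertex.* Call $L\subseteq V$ *removable* if every vertex of $L$ has three edges to a single component of $G-L$. Contracting the components shows that $|L|\le\nu$. Take a maximal removable set $L$ and put $R=G-L$. Fix three such edges for each vertex of $L$, and let $Z$ be the set of their ends in $R$. Then $|Z|\le3\nu$.

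Suppose that $v$ has degree at least three within a block $B$ of $R$. Let $Q$ be the component of $R-E(B)$ that contains $v$. We claim that $Q$ meets $Z$. Let $K$ be the component of $R$ containing $B$. The graph $K-Q$ is connected and receives three edges from $v$. If $Q$ missed $Z$, then $K-Q$ would contain $Z\cap K$, and $L\cup\{v\}$ would be removable. This proves the claim.

Consider the incidence forest of the vertices and blocks of $R$, with each of its trees rooted at a vertex. The nodes of $Z$ and their ancestors form a subforest with at most $|Z|$ childless nodes. Let $y_B$ be the number of vertices of degree at least three within $B$. By the claim, each of these vertices, except possibly the parent of $B$, is a child of $B$ in the subforest. Therefore
$$\sum_B\max(y_B-2,0)\le|Z|.$$
By (1), at most $\nu$ blocks have $y_B>0$, so $\sum_By_B\le5\nu$. Let $X$ consist of $L$ and all the vertices counted in this sum. Then $|X|\le6\nu$, and each block of $G-X$ has maximum degree at most two.

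*Step 3: few vertices are adjacent to $X$.* Let $A$ be the set of vertices outside $X$ that have a neighbor in $X$. Deleting $X$ breaks the paths of Step 1 into at most $7\nu$ paths. From these, cut out disjoint subpaths with three vertices of $A$ each, leaving at most two vertices of $A$ on each path. By Lemma 2.1 there are at most $7\nu$ subpaths. Hence $|A|\le21\nu+14\nu=35\nu$.

*Step 4: counting.* Turn $G-X$ into a forest $F$ by replacing each cycle of length two with an edge, and each longer cycle with a star on a new center. A vertex of degree at most one in $F$ has degree at most two in $G-X$, so it lies in $A$. Consequently
$$\sum_{d_F(u)\ge3}d_F(u)\le3\sum_{d_F(u)\ge3}(d_F(u)-2)\le3|A|.$$
A vertex outside $X\cup A$ with three distinct neighbors either has degree at least three in $F$ or is adjacent to a new center. So there are at most $3|A|$ such vertices, and the total is at most $|X|+4|A|\le146\nu$. □

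**Corollary 2.3** *A connected multigraph of minimum degree at least three has at most $148\nu_2$ vertices. If it is simple, it has at most $146\nu_3$ vertices.*

**Proof.** Every vertex not counted in Lemma 2.2 is incident with parallel edges. A maximal forest of bundles covers all such vertices, so there are at most $2\nu_2$ of them. □

### 2.2 Counting spanning trees

**Lemma 2.4** *Every connected multigraph satisfies $\tau\le32^{|V|}\pi^4$.*

**Proof.** We may assume that $|V|\ge2$. Orienting each spanning tree toward a fixed root shows that $\tau$ is at most the product of the degrees. Take a maximum cut $(A,B)$, and let $d(v)$ be the number of cut edges at $v$. This is at least half the degree of $v$. Naming the sides suitably, we get
$$\tau\le2^{|V|}\prod_{b\in B}d(b)^2.$$

Start with the vertices of $A$ as singleton clusters, and consider the vertices $b\in B$ in turn. Let $r_b$ be the number of current clusters reached by the cut edges at $b$. If $r_b\ge\sqrt{d(b)}$, merge $b$ with these clusters. Otherwise set $b$ aside; it then has more than $\sqrt{d(b)}\ge1$ edges to one cluster.

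Over the merged vertices we have $\sum(r_b-1)\le|V|$. Since $r_b\le2^{r_b-1}$, the product of $\sqrt{d(b)}$ over them is at most $2^{|V|}$. The same product over the vertices set aside is at most $\pi$, as we see by contracting the clusters. Thus $\tau\le2^{|V|}(2^{|V|}\pi)^4$. □

Suppose that a spanning tree omits an edge $e$ of a series class $P$. The fundamental cycle of $e$ contains $P$. So the tree omits no other edge of $P$, and exchanging $e$ with any other edge of $P$ gives a spanning tree again. We call the set of classes in which a tree omits an edge its *pattern*.

Mark $\min(|P|,L)$ edges in each class $P$, and let $\tau_L$ be the number of spanning trees that contain all unmarked edges. Then
$$\tau_L=\sum_{\text{patterns }S}\ \prod_{P\in S}\min(|P|,L).\tag{2}$$
In particular $\tau_2=\tau^*$ and $\tau_m=\tau$. For $L\ge2$ we have $\min(|P|,L)\le\min(|P|,2)^{\log L}$, and so
$$\tau_L\le(\tau^*)^{\log L}.\tag{3}$$

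**Theorem 2.5** *Every connected multigraph satisfies $\tau^*\le\pi^{745}$ and $\tau\le m^{149\nu_2}$.*

**Proof.** We first show that a pattern contains at most $\nu_2$ classes with more than one edge. Let a tree $T$ omit the edges $b_i\in P_i$ of such classes, and choose $a_i\in P_i\setminus\{b_i\}$. The fundamental cycle of $b_i$ contains $a_i$. For $j\ne i$ it avoids $b_j$, and hence also $a_j$. Contracting all edges of $T$ other than the $a_i$ therefore gives a fat tree with bundles $\{a_i,b_i\}$. It now follows from (2) that
$$\tau^*\le2^{\nu_2}\tau_1\quad\text{and}\quad\tau\le m^{\nu_2}\tau_1.$$

Mark one edge in each class, and contract the unmarked edges. The resulting minor has $\tau_1$ spanning trees. Every cut of $G$ with one or two edges contains a bridge or two equivalent edges. So this minor is a single vertex or has minimum degree at least three. In the first case $\tau_1=1$. In the second it has at most $148\nu_2$ vertices, by Corollary 2.3. In both cases $\tau_1\le m^{148\nu_2}$ and, by Lemma 2.4, $\tau_1\le2^{740\nu_2}\pi^4$. Since $2^{\nu_2}\le\pi$, both inequalities follow. □

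### 2.3 Encoding formulas

We start from the reduction of [2]. Given a $q$-uniform hypergraph with $p$ edges, take any fat tree with $p$ bundles of size $q$. Label the edges of each bundle by the vertices of the corresponding hyperedge. Every vertex of the hypergraph is a customer, who pays 1 for the edges with his label and 0 for the others.

A set of customers has a common tree of cost zero exactly when it contains no hyperedge. So the optimum is zero exactly when the hypergraph is $k$-colorable. The standard reductions from 3-SAT turn a formula with $N$ clauses into such a coloring problem with $p=O(N)$, both for $q=3$, $k=2$ and for $q=2$, $k\ge3$.

Next, a bundle of size at least $2^g$ can replace $g$ bundles of size two. Keep $2^g$ of its edges, and identify them with the ways of choosing one edge from each small bundle. For each customer, the cost of an edge is the total cost of the corresponding choice. Since $\lfloor\log q\rfloor\ge\frac12\log q$ for $q\ge2$, a fat tree that attains $\pi(G)$ can replace at least $\frac12\log\pi(G)$ bundles of size two.

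Finally, an instance on a minor $H$ of $G$ can be moved to $G$. Obtain $H$ by contracting a forest and deleting edges. Give the contracted edges cost zero, and give the deleted edges a cost exceeding every $f_i(E(H))$. Each spanning tree of $H$ extends to one of $G$ with the same costs. Conversely, a spanning tree of $G$ that avoids the deleted edges contains a spanning tree of $H$, and one that uses a deleted edge is worse for every customer. So the optimum is unchanged.

Taking the minor as the advice and applying Theorem 2.5, we obtain the following.

**Corollary 2.6** *For $k=2$ the problem encodes $\Omega(\nu_3(G))$ clauses at zero. For each $k\ge3$ it encodes $\Omega(\log\tau^*(G))$ clauses at zero.*

## 3 Segmentation with two trees

In this section we divide the pairs of spanning trees into $m^{O(\nu_3)}$ families. We then show that the problem within each family is an instance of odd cycle transversal.

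### 3.1 A decomposition into boxes

A *box* is specified by disjoint nonempty sets of edges $C_1,\dots,C_s$ and two sets $A_1,A_2$ of edges outside their union. It consists of all pairs $(T_1,T_2)$ in which $T_a$ is made of $A_a$ and all but exactly one edge of each $C_j$.

**Lemma 3.1** *The ordered pairs of spanning trees of $G$ can be partitioned into $m^{O(\nu_3(G))}$ boxes, in time $O^*(m^{O(\nu_3(G))})$.*

**Proof.** Spanning trees are chosen independently in the blocks, and a product of boxes is a box. By (1), it suffices to treat a single block $B$. An edge or a cycle needs only one box, so assume that $B$ is neither, and put $\nu=\nu_3(B)\ge1$.

Suppress the vertices of degree two. This gives a multigraph $B'$ with no cut vertex and minimum degree at least three. Its edges correspond to paths of $B$, which we call *threads*. A spanning tree of $B$ amounts to a spanning tree of $B'$ together with one omitted edge in each of the remaining threads.

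Let $X$ be the set of vertices of $B'$ that have at least three distinct neighbors or are incident with three parallel edges. There are at most $146\nu$ of the first kind, by Lemma 2.2. There are at most $2\nu$ of the second kind, as a maximal forest of such bundles covers them all. After adding vertices if necessary, $2\le|X|\le148\nu$.

Each vertex outside $X$ has exactly two neighbors, and is joined to each of them by one or two edges. Thus the edges of $B'$ split into *strings* of two kinds.

* A *long* string is a path with ends in $X$ and a nonempty interior outside $X$. Its consecutive vertices are joined by a *link* of one or two edges.
* A *short* string is a single edge with both ends in $X$, regarded as one link.

The ends of a string are distinct, because $|X|\ge2$ and $B'$ has no cut vertex. Let $H$ be the connected multigraph on $X$ whose edges are the strings.

Fix a spanning tree of $H$, and choose an interior vertex on each long string outside it. The chosen vertices are pairwise nonadjacent, and deleting them leaves $B'$ connected. Hence there are at most $\nu$ of them, and at most $|X|+\nu\le149\nu$ long strings in all.

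A set of edges of $B'$ is a spanning tree if and only if it satisfies three conditions:

* it has at most one edge in each link;
* it misses at most one link of each string;
* the strings in which it misses no link form a spanning tree of $H$.

Call the set of missed links the *type* of the tree. A type is determined by a spanning tree of $H$ and one link in each long string outside that tree. So there are $m^{O(\nu)}$ types, and they can be listed by brute force.

Fix the types of $T_1$ and $T_2$. They disagree on at most $2|X|$ short strings, and on at most two links of each long string. On each of these $O(\nu)$ links the two trees together omit at most three edges of $B$. Fix these edges too, in one of $m^{O(\nu)}$ ways.

The remaining choices are independent, and they are the same for the two trees. If both types miss a link, each tree omits one edge from each of its threads. If neither misses a link of two edges, each tree omits one edge from the union of its two threads. Everything else is determined. These pairs therefore form a box. □

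### 3.2 Reduction to odd cycle transversal

In the *weighted odd cycle transversal* problem one deletes a set of vertices of minimum weight so that the remaining graph is bipartite. We may declare some vertices undeletable, provided that they induce a bipartite graph. To do so, give each of them a weight larger than the total weight of the others. A solution that uses one of them is improved by deleting all the others instead.

**Lemma 3.2** *The following two problems reduce to each other in polynomial time, preserving both the optimum and the approximation ratio: weighted odd cycle transversal, and segmentation with $k=2$ restricted to a given box. In the reduction to segmentation, the box can be the set of all pairs of spanning trees of any doubled tree with sufficiently many edges.*

**Proof.** Given a box, put $C=\bigcup C_j$ and build a graph $\Gamma$ as follows. To *tie* two vertices means to join them by a path of length two through a new undeletable vertex.

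* Take adjacent undeletable vertices $z_1,z_2$, and an undeletable vertex $v_i$ for each customer.
* For each $i$ and each $a\in\{1,2\}$, add a vertex $u_{i,a}$ of weight $f_i(A_a)$, adjacent to $v_i$ and tied to $z_a$.
* For each $i$ and each $e\in C$, add a vertex $(i,e)$ of weight $f_i(e)$, tied to $v_i$.
* Join $(i,e)$ to $(i',e')$ whenever $e\ne e'$ lie in the same $C_j$. Here $i=i'$ is allowed.

Suppose that $(T_1,T_2)$ is in the box and customer $i$ uses $T_{a(i)}$. Delete $u_{i,a(i)}$ and all $(i,e)$ with $e\in T_{a(i)}\cap C$. The deleted weight equals the cost of the solution. Give color $a$ to $z_a$ and to the surviving $u_{i,a}$, and give color $a(i)$ to $v_i$ and to the surviving $(i,e)$. Each tree omits only one edge of each $C_j$, so this extends to a proper 2-coloring of the remaining graph.

Conversely, take a transversal without undeletable vertices, and a proper 2-coloring of the rest in which $z_a$ has color $a$. Let $a(i)$ be the color of $v_i$. Then $u_{i,a(i)}$ must have been deleted. For each $j$ and $a$, the surviving vertices $(i,e)$ of color $a$ with $e\in C_j$ all have the same $e$. Let $T_a$ omit this edge, or an arbitrary edge of $C_j$ if there are no such vertices. Every $(i,e)$ with $e\in T_{a(i)}\cap C$ has been deleted. So the cost is at most the weight of the transversal.

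For the other reduction, let $\Gamma$ be a graph with vertex weights $w$, and let $W$ exceed their sum. Take a customer $c_v$ for each vertex $v$, and a customer $c_{v,e}$ for each incident pair of a vertex and an edge. Use the following bundles of size two, with all unspecified costs equal to zero.

* For each edge $e=uv$ there is a bundle in which one edge costs $W$ for $c_{u,e}$ and the other costs $W$ for $c_{v,e}$.
* For each vertex $v$ there is a bundle whose first edge costs $W$ for all the $c_{v,e}$ and whose second edge costs $w(v)$ for $c_v$.

In a solution of cost less than $W$, the customers $c_{u,e}$ and $c_{v,e}$ use different trees. Hence the vertices $v$ whose customers $c_{v,e}$ do not all use the same tree form a transversal. For each such $v$, both trees contain the second edge of its bundle, so $c_v$ pays $w(v)$. For a solution of cost at least $W$ we return the whole vertex set.

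Conversely, let $D$ be a transversal, and 2-color $\Gamma-D$. For $v\notin D$, send the customers $c_{v,e}$ to the tree given by the color of $v$. Extend this assignment so that the two customers of each edge are separated. The edge bundles can then be served at no cost. For $v\notin D$, the tree of its color takes the second edge of its bundle, and $c_v$ uses the other tree, which takes the first. For $v\in D$ both trees take the second edge. The total cost is $w(D)$. □

Agarwal, Charikar, Makarychev and Makarychev [1] gave a randomized polynomial time $O(\sqrt{\log N})$-approximation for minimizing the number of violated clauses in a 2-CNF formula on $N$ variables. The same ratio follows, in the usual way, for weighted odd cycle transversal on $N$ vertices. Use a clause $x_v\vee y_v$ of weight $w(v)$ for each vertex, and clauses $\bar x_u\vee\bar x_v$ and $\bar y_u\vee\bar y_v$ of prohibitive weight for each edge. Guessing the largest weight in an optimal solution and rounding makes the weights polynomial, at the loss of a factor 2. They can then be replaced by repeated clauses.

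**Algorithm A**

**Input:** A graph $G$ and costs $f_1,\dots,f_n$.

1. List the boxes of Lemma 3.1.
2. For each box, build the graph $\Gamma$ of Lemma 3.2, find an approximate transversal, and convert it into a pair of trees.

**Output** the cheapest pair found.

One of the boxes contains an optimal pair, and each $\Gamma$ has $O(nm)$ vertices. Together with Corollary 2.6, this proves our result for two trees.

**Theorem 3.3** *For $k=2$ there is a randomized $O(\sqrt{\log nm})$-approximation algorithm with running time $O^*(m^{O(\nu_3(G))})$. On the other hand, the problem encodes $\Omega(\nu_3(G))$ clauses at zero.*

## 4 Segmentation with three or more trees

For $k\ge3$, Corollary 2.6 is matched by an exhaustive search that ignores the cheap edges of long series classes. Put $w(e)=\sum_if_i(e)$, and let $0<\epsilon\le1$.

**Algorithm B($k,\epsilon$)**

**Input:** A graph $G$ and costs $f_1,\dots,f_n$.

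1. Put $L=k+\lceil k/\epsilon\rceil$. In each series class $P$, mark the $\min(|P|,L)$ edges with the largest values of $w$.
2. List the spanning trees that contain all unmarked edges.

**Output** the cheapest $k$-tuple of listed trees.

Spanning trees can be listed in polynomial time per tree [9]. By (3), the running time is $O^*((\tau^*)^{k\log L})$.

To bound the ratio, fix an optimal solution and the tree used by each customer. Let $P$ be a class with unmarked edges, and let $w_P$ be the smallest value of $w$ on its marked edges. At least $L-k$ marked edges of $P$ lie in all $k$ trees, and every customer pays for them. So $P$ contributes at least $(L-k)w_P$ to the optimum.

Whenever one of the trees omits an unmarked edge of $P$, insert that edge and remove a marked one. There are at most $k$ such exchanges in $P$, and each raises the total cost by at most $w_P$. Doing this in all classes gives a $k$-tuple of listed trees. Its cost is at most $1+k/(L-k)\le1+\epsilon$ times the optimum. We have proved the following.

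**Theorem 4.1** *For every fixed $k\ge2$ and $0<\epsilon\le1$, a $(1+\epsilon)$-approximation can be found in time $O^*(\tau^*(G)^{O(k\log(k/\epsilon))})$. For $k\ge3$ the problem encodes $\Omega(\log\tau^*(G))$ clauses at zero.*

## 5 Exact segmentation over an arbitrary domain

In this section the feasible solutions form an arbitrary set $\mathcal F\subseteq\{0,1\}^m$. The customers have linear cost functions $f_i$ with integer coefficients, and we minimize $\sum_i\min_jf_i(x^{(j)})$ over $x^{(1)},\dots,x^{(k)}\in\mathcal F$. Encodings are defined as before, with advice depending only on $\mathcal F$.

The plan is to fix $k-1$ of the solutions and to read a truth assignment from parities of the last one. This use of pairwise independent hashing is familiar from Valiant and Vazirani [11].

Adding a constant to a cost function only shifts the optimum, so we may use affine costs. Put $N=\lfloor(\log|\mathcal F|-k)/2\rfloor$, and assume that $N\ge1$.

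*Fixing $k-1$ solutions.* Let $\mathcal F_0=\mathcal F$. For $j=1,\dots,k-1$, choose a coordinate $e$ that is not constant on $\mathcal F_{j-1}$. Let $\delta_j$ be one of $x_e$ and $1-x_e$, chosen to vanish on at least half of $\mathcal F_{j-1}$. Let $\mathcal F_j$ be its zero set in $\mathcal F_{j-1}$, and pick $y_j\in\mathcal F_{j-1}\setminus\mathcal F_j$. The last set $\mathcal F'=\mathcal F_{k-1}$ has at least $2\cdot4^N$ members.

Introduce $k$ customers whose costs are $W$ times the Hamming distance from $y_j$, for $j<k$, and $W\sum_j\delta_j$. These costs are affine, and their zero sets $\{y_1\},\dots,\{y_{k-1}\},\mathcal F'$ are disjoint. Choose $W$ larger than twice the sum of the maximum absolute costs of all other customers. Then every optimal solution consists of $y_1,\dots,y_{k-1}$ and one vector $x\in\mathcal F'$.

*The available functions of $x$.* The matrix $(\delta_i(y_j))$ is triangular, with ones on the diagonal. So for each integer affine function $g$ there are integers $\lambda_i$ such that $g+\sum_i\lambda_i\delta_i$ vanishes at every $y_j$. A customer with this cost pays $\min(0,g(x))$.

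Call a function on $\mathcal F'$ *available* if it is a constant plus polynomially many such terms, with polynomially bounded coefficients. An integer affine function with polynomially bounded coefficients is available, since subtracting a large constant makes it negative. So is
$$x_ax_b=x_a+\min(0,x_b-x_a).$$

Let $\ell$ be a linear form with nonnegative integer coefficients whose sum is at most $R=m^{O(1)}$. The last identity shows that $\ell^2$ is available. For any $\phi:\{0,\dots,R\}\to\{0,1\}$, put $\psi(u)=\phi(u)-u^2$. The numbers $c_t=2\psi(t)-\psi(t-1)-\psi(t+1)$ are nonnegative, and
$$\psi(u)=\psi(0)+(\psi(1)-\psi(0))u+\sum_{t=1}^{R-1}c_t\min(0,t-u).$$
Thus $\psi(\ell)$ is available, and hence so is $\phi(\ell)=\psi(\ell)+\ell^2$.

*Hashing.* Let $h:\mathbf F_2^m\to\mathbf F_2^N$ be a uniformly random affine map. The number of preimages in $\mathcal F'$ of a given point has mean $\mu\ge2^{N+1}$ and, by pairwise independence, variance at most $\mu$. By Chebyshev's inequality it is zero with probability at most $2^{-N-1}$. So some $h$ maps $\mathcal F'$ onto $\{0,1\}^N$. The advice consists of this map, the $\delta_j$ and the $y_j$.

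The $i$-th bit of $h(x)$ is determined by a sum $s_i(x)\in\{0,\dots,m\}$ of coordinates of $x$. Whether $h(x)$ violates a clause on the variables $i,j,l$ is therefore a function of the single linear form
$$s_i+(m+1)s_j+(m+1)^2s_l.$$
It follows that the number of clauses violated by $h(x)$ is available. Since $h$ is onto, the optimum is a known constant plus the least number of clauses violated by a truth assignment.

Finally, suppose that all members of $\mathcal F$ have the same number of ones. Then $\sum_ex_e$ is constant on $\mathcal F$, and adding a multiple of it to each cost makes all coefficients nonnegative. This gives the following.

**Theorem 5.1** *For every fixed $k\ge2$, exact segmentation over an arbitrary nonempty $\mathcal F\subseteq\{0,1\}^m$ encodes $(\log|\mathcal F|-k)/6$ clauses, using polynomially bounded integer costs. The costs can be taken nonnegative if all members of $\mathcal F$ have the same size, as is the case for the spanning trees of a graph.*

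## 6 Classes of graphs

**Theorem 6.1** *Let $\mathcal G$ be a class of connected multigraphs that is closed under taking connected minors, and let $k\ge2$ be fixed.*

1. *If $\mathcal G$ omits some doubled path and some doubled star, then the problem on $\mathcal G$ is solvable in polynomial time.*
2. *Suppose that $\mathcal G$ contains all doubled paths or all doubled stars, but omits some tripled path and some tripled star. For $k=2$, the problem is equivalent to weighted odd cycle transversal under polynomial time Turing reductions that preserve the approximation ratio. For $k\ge3$, it is NP-hard to decide whether the optimum is zero.*
3. *If $\mathcal G$ contains all tripled paths or all tripled stars, then it is NP-hard to decide whether the optimum is zero.*

**Proof.** A large tree has a long path or many leaves, so it has a long path or a large star as a minor. Hence $\nu_2$ is bounded on $\mathcal G$ in the first case, and $\nu_3$ is bounded in the second.

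In the first case $\tau\le m^{O(1)}$ by Theorem 2.5, and we try all $k$-tuples of trees. The equivalence in the second case follows from Lemmas 3.1 and 3.2. The hardness statements follow from the coloring reductions of Section 2.3, which work on paths and on stars alike. □

For arbitrary classes we need a quantitative assumption. Let $s(N)$ be the size of the smallest Boolean circuit that decides the satisfiability of 3-CNF formulas with at most $N$ clauses. The assumption in the second part below is a non-uniform, almost-everywhere form of the Exponential Time Hypothesis [5]. The assumption in the first part is much weaker.

**Theorem 6.2** *Let $\mathcal G$ be any class of connected multigraphs, let $k\ge2$ be fixed, and allow randomized algorithms.*

1. *Assume that $s(N)\ge2^{N^c}$ for some $c>0$ and all large $N$. For $k=2$, a finite ratio is achievable on $\mathcal G$ in quasi-polynomial time if and only if $\nu_3\le(\log m)^{O(1)}$ for all large graphs in $\mathcal G$. For $k\ge3$ the same holds with $\log\tau$ in place of $\nu_3$, and in that case the problem is solvable exactly in quasi-polynomial time.*
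2. *Assume that $s(N)\ge2^{cN}$ for some $c>0$ and all large $N$. The problem is solvable exactly in polynomial time on $\mathcal G$ if and only if $\tau\le m^{O(1)}$ on $\mathcal G$. For $k\ge3$, it has a polynomial time approximation scheme if $\tau^*\le m^{O(1)}$ on $\mathcal G$, and otherwise no finite ratio is achievable in polynomial time.*

**Proof.** The algorithms are exhaustive search and Algorithms A and B.

For the converses, compose an algorithm for $\mathcal G$ with the relevant encoding of $p(G)$ clauses. Fix $G$ and its advice, reduce the error probability by repetition, and fix the random bits. The resulting circuit shows that $s(\lfloor p(G)\rfloor)$ is quasi-polynomial in $m$ in the first part, and polynomial in the second. So $p(G)$ is at most $(\log m)^{O(1)}$ or $O(\log m)$, respectively. Now apply Theorems 3.3, 4.1 and 5.1. For $k\ge3$ in the first part, use also $\log\tau\le\log m\cdot\log\tau^*$, which follows from (3). □

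To illustrate the second part, let $t$ be a power of two. Compare $\log t$ cycles of length $t$ through a common vertex with a path of $\log t$ bundles of size $t$. Both graphs have $t\log t$ edges and $t^{\log t}$ spanning trees. Under the assumption, neither family is solvable exactly in polynomial time. The first has $\tau^*=t$ and admits an approximation scheme, while for $k\ge3$ the second admits no finite ratio in polynomial time.

## 7 Concluding remarks

In the middle case of Theorem 6.1, the best ratio for two trees is that of odd cycle transversal. Min-UnCut reduces to this problem by subdividing every edge twice and making the original vertices undeletable. So the constant-factor hardness of Min-UnCut announced in [8] would carry over to all these classes. None of our proofs depends on it.

For $k=2$ and classes that are not minor-closed, we have characterized approximability in quasi-polynomial time but not in polynomial time. The exponent in Theorem 3.3 exceeds the number of encoded clauses by a factor of order $\log m$. Part of this loss comes from guessing which link of a long string is missed, and we do not know whether that guess can be avoided.

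The constants 146 and 745 were not optimized, and their best values seem to be of interest in themselves. It would also be interesting to know to which matroids the results on approximation extend.
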